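\documentclass{article}
\usepackage{fullpage, amsmath, amsthm, amssymb}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Hyp}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Reweighted Bagging has Optimal Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority vote of concepts from a class of VC-dimension $d$ can reach error $O(d/m)$ from $m$ samples, and Larsen (2022) showed that bagging does so. A vote that is always unanimous is a single concept, and in general must pay an extra factor $\lg(m/d)$. We ask what happens in between: how rarely can a $\theta$-fraction of the voters be wrong on a fresh point?

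We show that the answer is $\Theta(\min\{1/\theta,\lg(m/d)\}\cdot d/m)$. More generally, we determine up to constants which margin distributions a learner can guarantee. For bagging, the probability can be of order $d\lg(1/\theta)/(\theta m)$. Our main result is that a random reweighting of its voters attains $O(d/(\theta m))$ for all $\theta$ at once. Thus the logarithmic cost of proper learning disappears when the error of a randomly drawn voter is measured in weak $L^1$ instead of $L^1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In realizable PAC learning~\cite{valiant}, the learner knows a class $\Hyp$ of functions $\Xs\to\{-1,1\}$ of VC-dimension $d\ge1$. It sees a sample $S$ of $m$ points, drawn independently from an unknown distribution $\Dist$ and labeled by an unknown $c\in\Hyp$. An \emph{empirical risk minimizer} (ERM) is any deterministic rule that returns a concept in $\Hyp$ consistent with the sample. With probability $1-\delta$, its error is $O((d\lg(m/d)+\ln(1/\delta))/m)$~\cite{blumer}. On some classes, no \emph{proper} learner, meaning one that outputs a member of $\Hyp$, does better~\cite{daniely,bhmz}.

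Voting removes the logarithm. Extending work of Simon~\cite{simon}, Hanneke~\cite{hanneke} found a majority vote of ERMs with error $O((d+\ln(1/\delta))/m)$, which is optimal~\cite{blumer,ehkv}. Larsen~\cite{larsen} proved the same bound for Breiman's bagging~\cite{breiman}. It is now known that three ERMs trained on disjoint samples suffice~\cite{ahlz,rz}.

Larsen's proof controls more than the outcome of the vote. Let a \emph{voting classifier} be a finitely supported distribution $R$ on $\Hyp$. For $0<\theta\le1$, put
\[
p_R(x)=\Pr_{h\sim R}[h(x)\ne c(x)],\qquad L_\theta(R)=\Pr_{x\sim\Dist}[p_R(x)\ge\theta].
\]
The \emph{margin} of $R$ at $x$ is $1-2p_R(x)$, so $\theta\mapsto L_\theta(R)$ describes the distribution of margins on fresh data. Fix an ERM and a bootstrap size $0.02m\le n\le m$. Let $Q_S$ be the distribution of the ERM's output on $n$ points drawn from $S$ with replacement. The central lemma of~\cite{larsen} bounds $L_{1/3}(Q_S)$. Its proof passes through auxiliary votes with small $L_{1/12}$, and to reach this larger margin it widens Hanneke's recursion from $4$ parts to $20$.

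This raises the question of what margins really cost. At $\theta=1/2$ the optimal value of $L_\theta$ is of order $d/m$. As $\theta\to0$, every voter has to be right, and we are back at proper learning. \emph{What is the optimal value in between, and which margin distributions can a single learner guarantee?}

The closest results we know are upper bounds for the idealized vote that averages an ERM over fresh samples from $\Dist$. This vote has $L_\theta=O(d\ln(e/\theta)/(\theta m))$. The estimate underlies the analysis of Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy~\cite{ahlz}, and is explicit in Rawal and Zhivotovskiy~\cite[Lemma 3.1]{rz}. Montasser~\cite{montasser} proves a bound $O(d/(\theta^2m))$ that also holds under adversarial perturbations, and uses it to analyse bagging. Bousquet, Hanneke, Moran and Zhivotovskiy~\cite{bhmz} turn votes with less than a $1/k$-fraction of dissent into proper learners, at a cost of $k^2\lg k$ in the sample size. Margin-based generalization bounds~\cite{sfbl,hogsgaard} concern a different matter, namely how margins on the training set control the test error.

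\paragraph{Our Contribution.}
We answer both questions up to constant factors. Our learner, \emph{reweighted bagging}, keeps the voters of bagging and changes only their weights. Below, $a>0$ denotes a sufficiently large universal constant.

\begin{theorem}
\label{thm:main}
For every class $\Hyp$ of VC-dimension $d$, every ERM, every $\Dist$, every $c\in\Hyp$ and every $0<\delta<1$, reweighted bagging with confidence parameter $\delta$ outputs a voting classifier $R$ that with probability at least $1-\delta$ satisfies
\[
L_\theta(R)\le a\cdot\frac{d+\ln(1/\delta)}{\theta m}\qquad\text{for all }0<\theta\le1 .
\]
\end{theorem}

The $L^1(\Dist)$ norm of $p_R$ is the error of the proper learner that outputs one random voter, so it cannot be $O(d/m)$ in general. Theorem~\ref{thm:main} says that the weak $L^1$ norm $\sup_\theta\theta L_\theta(R)$ nevertheless obeys the optimal PAC bound. This is false without the reweighting.

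\begin{theorem}
\label{thm:bagging}
With probability at least $1-\delta$, we have $L_\theta(Q_S)\le a(d\ln(e/\theta)+\ln(1/\delta))/(\theta m)$ for all $\theta$. Conversely, if $d\ge2$, $\theta\le1/a$ and $m\ge ad\ln(1/\theta)/\theta$, then for some class of VC-dimension at most $d$, some ERM and some $\Dist$ and $c$, we have $\E L_\theta(Q_S)\ge d\ln(1/\theta)/(a\theta m)$.
\end{theorem}

From now on, a \emph{learner} is any randomized algorithm that outputs a voting classifier over $\Hyp$. For a single threshold, we find the optimal rate in all four parameters.

\begin{theorem}
\label{thm:single}
Let $0<\theta\le1/2$, $0<\delta\le1/100$ and $m\ge a(d+\ln(1/\delta))$. Let $\eps^*$ be the infimum of all $\eps$ such that every class of VC-dimension $d$ has a learner with $\Pr[L_\theta(R)>\eps]\le\delta$ for all $\Dist$ and $c$. Then
\[
\eps^*=\Theta\left(\frac{d\cdot\min\{1/\theta,\ \lg(m/d)\}+\ln(1/\delta)}{m}\right).
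\]
\end{theorem}

So the full cost of proper learning is already paid when we ask for less than a $1/\lg(m/d)$-fraction of wrong voters.

Finally, we treat all thresholds together. Call a non-increasing function $\psi:(0,1]\to[1,\infty)$ \emph{achievable} if every class of VC-dimension $d$ has a learner with $\E L_\theta(R)\le\psi(\theta)d/m$ for all $\theta$, $\Dist$ and $c$.

\begin{theorem}
\label{thm:profiles}
Let $m\ge ad$ and $\ell=\lfloor\lg(m/d)\rfloor$, and define
\[
\sigma(\psi)=\inf_{0<\theta\le1}\left(\theta\psi(\theta)+\frac1\ell\int_\theta^1\psi(u)\,du\right).
\]
If $\psi$ is achievable, then $\sigma(\psi)\ge1/a$. If $\sigma(\psi)\ge1$, then $\theta\mapsto a\psi(\theta/2)$ is achievable.
\end{theorem}

Both $\psi=1/\theta$ (reweighted bagging) and $\psi=\ell$ (one ERM) have $\sigma(\psi)\ge1$. Their minimum has $\sigma(\psi)=O(\ln\ell/\ell)$, so no learner attains the rate of Theorem~\ref{thm:single} at all thresholds at once. Also, every achievable $\psi=O(1/\theta)$ must be $\Omega(1/\theta)$ for all $\theta\ge(d/m)^\gamma$, for some constant $\gamma>0$. In this whole range, the dependence on $\theta$ in Theorem~\ref{thm:main} cannot be improved at one threshold without being worsened at another.

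Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:upper} proves Theorem~\ref{thm:main}, and Section~\ref{sec:tight} proves Theorems~\ref{thm:single} and~\ref{thm:profiles}. The proof of Theorem~\ref{thm:bagging} is in the appendix.

\section{Proof overview}
\label{sec:overview}
We write $\lg$ for $\log_2$, and $\|\cdot\|$ for the norm of $L^2(\Dist)$ unless stated otherwise. Asymptotic notation hides only universal constants. As usual, we assume that all relevant events are measurable. We call $p_R$ the \emph{error function} of $R$, and we write $R\le e^bQ$ if $R(h)\le e^bQ(h)$ for all $h$. Two quantities appear throughout:
\[
W(R)=\sup_{0<\theta\le1}\theta L_\theta(R),\qquad
M_\theta(R)=\int p_R\one[p_R\ge\theta]\,d\Dist=\theta L_\theta(R)+\int_\theta^1L_u(R)\,du .
\]

\paragraph{The Margins of Bagging.}
Think of $p_R\,d\Dist$ as error mass, and sort it into scales according to the value of $\lfloor\lg(1/p_R)\rfloor$. For constant $\delta$, Theorem~\ref{thm:main} asks for mass $O(d/m)$ on each scale. An estimate from~\cite{rz} will imply that bagging has this property on average: its first $\lambda$ scales hold mass $O(\lambda d/m)$ in total. The same is true of every $R\le e^{O(d\lambda)}Q_S$. However, all of this mass may sit on one scale. This happens when the error sets of the voters are random lines in a finite plane.

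Convex surrogate losses cannot detect the difference. As we note in Section~\ref{sec:conclusion}, every learner can be forced to have hinge loss $\Omega(d\ln(1/\theta)/m)$ at threshold $\theta$. In fact, our reweighting has expectation exactly $Q_S$, so averaging out its randomness destroys the guarantee.

\paragraph{Reweighting.}
We first write a voting classifier as an average of \emph{pieces}. Each piece has density at most $e^{O(d\lambda)}$, and at every point of $\Xs$, a random piece is unanimous up to an expected fraction $2^{-\Omega(\lambda)}$. Since this holds at every point, no knowledge of $\Dist$ is needed.

We then draw independent pieces and give them weights that are spread evenly over $\lambda$ scales. Where the old vote had few wrong voters, different pieces seldom err together. There, a weight $w$ moves the error mass of its piece by $\lg(1/w)$ scales, so any one scale receives only an $O(1/\lambda)$ share of the total $O(\lambda d/m)$. Where the old vote had many wrong voters, the pieces are nearly unanimous, and we have drawn too few of them for their errors to cover much.

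One such step repairs all thresholds between $2^{-8\lambda}$ and $2^{-4\lambda}$. We apply it with $\lambda=2,4,8,\dots$. After a threshold has been repaired, each of the next three steps costs a constant factor. All later steps use weights too small to disturb it.

\paragraph{The Lower Bound.}
The concepts are root-to-leaf paths in a binary tree, so a voting classifier is a unit flow. Nodes off the target path have probability $1/(4m)$, which is too small for the learner to follow the target for long. Each node with flow at least $\theta$ can shed only about $\theta$ into nodes with smaller flow. Hence either $\Omega(1/\theta)$ nodes have flow at least $\theta$, or such nodes carry most of the flow all the way to the leaves. These are the two terms in $\sigma(\psi)$.

\section{Reweighted bagging has optimal margins}
\label{sec:upper}
Fix $\Hyp$, $\Dist$, $c$ and the ERM. We need only one property of bagging.

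\begin{lemma}
\label{lem:energy}
To every sample $S$ one can assign a number $\eps_S\ge d/m$ such that, for all $b\ge0$ and all voting classifiers $R\le e^bQ_S$,
\[
\|p_R\|^2=O(\eps_S+b/m).
\]
Moreover $\E\eps_S=O(d/m)$, and for each $\delta$ we have $\eps_S=O((d+\ln(1/\delta))/m)$ with probability at least $1-\delta$.
\end{lemma}

We deduce this from~\cite{rz} in the appendix. The next lemma supplies the pieces.

\begin{lemma}
\label{lem:piece}
For every voting classifier $R$ and integer $\lambda\ge1$, there is a random voting classifier $R'$, whose law is finitely supported and depends only on $R$, $\lambda$ and $d$, such that
\begin{enumerate}
\item $\E R'=R$,
\item $R'\le e^{25d\lambda}R$ always,
\item $\E\min\{p_{R'}(x),1-p_{R'}(x)\}\le2^{-14\lambda}$ for every $x\in\Xs$.
\end{enumerate}
\end{lemma}

We fix one such law for each $R$ and $\lambda$, and call $R'$ a \emph{$\lambda$-piece} of $R$. Algorithm~\ref{alg:resample} is the basic step of our learner.

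\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{A voting classifier $R$ and an integer $\lambda\ge1$.}
\For{$k=\lambda+1,\dots,2\lambda$}{Draw $2^k$ independent $\lambda$-pieces of $R$ and give each the weight $2^{-k}/\lambda$.}
\Return{the weighted sum of all the pieces.}
\caption{\textit{Resample}$(R,\lambda)$}\label{alg:resample}
\end{algorithm}

Let $\lambda_j=2^j$, and let $J\ge1$ be the least integer with $\lambda_J\ge\lg m$. The procedure \textit{Reweight}$(S)$ starts from $Q_0=Q_S$, sets $Q_j=\textit{Resample}(Q_{j-1},\lambda_j)$ for $j=1,\dots,J$, and returns $Q_J$.

\begin{lemma}
\label{lem:reweight}
For every sample $S$, we have $\E W(Q_J)=O(\eps_S)$, where the expectation is over the random choices of Reweight$(S)$.
\end{lemma}

We first derive the main theorem from these lemmas by a standard validation step.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial for $m=1$. Otherwise, reweighted bagging splits the sample into two halves and runs \textit{Reweight} independently $r=\lceil\lg(3/\delta)\rceil$ times on the first. It returns the candidate with the smallest $\hat W$, where $\hat W$ is $W$ computed under the empirical distribution of the second half.

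Put $\eps=(d+\ln(1/\delta))/m$. By Lemmas~\ref{lem:energy} and~\ref{lem:reweight} and Markov's inequality, some candidate has $W=O(\eps)$, except with probability $\delta/3+2^{-r}\le2\delta/3$.

For a fixed set and $y>0$, Chernoff bounds show that with probability at least $1-2e^{-y}$, its true and empirical masses are each at most twice the other plus $O(y/m)$. Apply this to $\{p_R\ge2^{-k}\}$ with $y=k+\ln(12r/\delta)$, for every candidate $R$ and integer $k\ge0$. The failure probabilities sum to less than $\delta/3$. We have $2^{-k}y/m=O(\eps)$, and restricting $\theta$ to powers of two changes $W$ and $\hat W$ by at most a factor $2$. So every candidate has $W=O(\hat W+\eps)$ and $\hat W=O(W+\eps)$. The returned candidate therefore has $W=O(\eps)$.
\end{proof}

\subsection{Splitting a Vote into Pieces}
The proof of Lemma~\ref{lem:piece} combines a covering bound with duality, in the manner of the low-crossing spanning trees of Chazelle and Welzl~\cite{cw}.

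\begin{theorem}[Haussler~\cite{haussler}]
\label{thm:haussler}
For every distribution $\nu$ on $\Xs$ and $0<\alpha<1$, there are $N\le e(d+1)(2e/\alpha)^d$ concepts such that every $h\in\Hyp$ disagrees with one of them on a set of $\nu$-measure at most $\alpha$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:piece}]
Consider the following zero-sum game. The minimizer picks a partition of the support of $R$ into cells of $R$-mass at least $e^{-25d\lambda}$. The maximizer picks $x\in\Xs$. The payoff is
\[
\sum_{\text{cells }B}\ \min_{y\in\{-1,1\}}R(\{h\in B:h(x)\ne y\}).
\]
The game does not involve $c$ or $\Dist$. It is finite once we identify points on which all voters behave alike.

Let $\nu$ be a mixed strategy of the maximizer, and apply Theorem~\ref{thm:haussler} with $\alpha=2^{-14\lambda-1}$. Since $\ln(1/\alpha)\le10.4\lambda$, we have $\alpha/N\ge e^{-25d\lambda}$. Group the voters by their nearest center. The groups of mass less than $\alpha/N$ have total mass at most $\alpha$, and we merge them into the heaviest group. This gives a legal partition. Taking $y$ to be the label that the cell's center gives to $x$ shows that the expected payoff is at most $2\alpha$.

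By the minimax theorem, some random legal partition has expected payoff at most $2\alpha=2^{-14\lambda}$ against every $x$. Draw this partition, pick a cell $B$ with probability $R(B)$, and let $R'=R(\cdot\mid B)$. All three properties follow.
\end{proof}

Pieces also turn Lemma~\ref{lem:energy} into a bound on error mass.

\begin{corollary}
\label{cor:mass}
If $R\le e^bQ_S$, then $M_\theta(R)=O(\eps_S+(b+d\ln(e/\theta))/m)$ for all $0<\theta\le1$.
\end{corollary}
\begin{proof}
Let $R'$ be a $\lambda$-piece of $R$ with $\lambda=\lceil\lg(2/\theta)\rceil$. Wherever $p_R\ge\theta$, we have
\[
\E p_{R'}^2=p_R-\E[p_{R'}(1-p_{R'})]\ge p_R-\theta/2\ge p_R/2 .
\]
Hence $M_\theta(R)\le2\E\|p_{R'}\|^2$. Now apply Lemma~\ref{lem:energy} to $R'\le e^{b+25d\lambda}Q_S$.
\end{proof}

\subsection{One Resampling Step}
We treat separately the points where the vote was good before the step and those where it was not. For later use, we allow a general measure in place of $\Dist$.

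\begin{lemma}
\label{lem:step}
Let $\mu$ be a finite measure on $\Xs$ and let $0<\theta\le1$. Let $p$, $\xi$ and $\tilde p$ be the error functions of $R$, of a $\lambda$-piece of $R$, and of Resample$(R,\lambda)$. Put
\[
V=\int\xi\one[\xi\ge\theta/4]\,d\mu,\qquad
F=\theta\mu(\tilde p\ge\theta,\ p<\theta/2),\qquad
G=\theta\mu(\tilde p\ge\theta,\ p\ge\theta/2).
\]
\begin{enumerate}
\item There is a random variable $Z\ge F$ with $\E Z\le64\,\E V/\lambda$. If $V\le v$ always, then also $\Var Z=O(2^{-\lambda}v^2/\lambda)$.
\item If $2^{-8\lambda}\le\theta\le2^{-4\lambda}$, then $\E G\le8\cdot4^{-\lambda}\,\E V$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, norms and inner products are those of $L^2(\mu)$. Write $\tilde p=\sum_tw_t\xi_t$, where the $\xi_t$ are independent copies of $\xi$. There are fewer than $2^{2\lambda+1}$ weights, they sum to $1$, and each is at most $2^{-\lambda}/\lambda$. The weights were chosen so that for all $y\ge0$,
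\begin{equation}
\label{eq:weights}
\sum_t\min\{1,(w_ty)^2\}=\sum_{k=\lambda+1}^{2\lambda}\min\{2^k,\ 2^{-k}(y/\lambda)^2\}\le4y/\lambda .
\end{equation}
Indeed, the terms with $2^k\le y/\lambda$ and the terms with $2^k>y/\lambda$ form two geometric series, each with sum at most $2y/\lambda$.

\emph{Part 1.} Define
\[
\eta_t=\one[p<\theta/2]\cdot\one[\xi_t\ge\theta/4]\cdot\min\{1,w_t\xi_t/\theta\},\qquad
\bar\eta_t=\eta_t-\E\eta_t,\qquad \rho=\sum_t\E\eta_t .
\]
Since $\E\xi_t=p$, we have $\rho\le1/2$ everywhere. Consider a point with $\tilde p\ge\theta$ and $p<\theta/2$. The pieces with $\xi_t<\theta/4$ contribute at most $\theta/4$ to $\tilde p$ there, so $\sum_t\eta_t\ge3/4$ and $\sum_t\bar\eta_t\ge1/4$. Hence
\[
F\le Z:=16\theta\,\Big\|\sum_t\bar\eta_t\Big\|^2 .
\]
By independence, $\E Z\le16\theta\sum_t\E\|\eta_t\|^2$. The $\xi_t$ have a common law, so \eqref{eq:weights} with $y=\xi\one[\xi\ge\theta/4]/\theta$ bounds this by $64\,\E V/\lambda$.

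Now suppose that $V\le v$, and put $\beta=2^{-\lambda}v/(\lambda\theta)$. Then $\int\eta_t\,d\mu\le\beta$ and $\int\rho\,d\mu\le v/\theta$. As $|\bar\eta_s|\le1$, we get $|\langle\bar\eta_s,\bar\eta_t\rangle|\le2\beta$ for all $s,t$. The $\bar\eta_t$ are independent and centered, so the variables $\langle\bar\eta_s,\bar\eta_t\rangle$ with $s\le t$ are pairwise uncorrelated. Using $\E\bar\eta_t^2\le\E\eta_t$ and $\E|\bar\eta_t|\le2\E\eta_t$, we obtain
\[
\Var\Big(\Big\|\sum_t\bar\eta_t\Big\|^2\Big)\le2\sum_{s,t}\E\langle\bar\eta_s,\bar\eta_t\rangle^2
\le4\beta\sum_{s,t}\int\E|\bar\eta_s\bar\eta_t|\,d\mu
\le4\beta\int(\rho+4\rho^2)\,d\mu\le\frac{12\beta v}{\theta}.
\]
Multiplying by $(16\theta)^2$ gives the bound on $\Var Z$.

\emph{Part 2.} Each set $\{\xi_t\ge1/2\}$ has expected measure at most $2\E V$. So their union has expected measure at most $2^{2\lambda+2}\E V$. Outside the union, $\tilde p$ equals $\sum_tw_t\min\{\xi_t,1-\xi_t\}$. By Lemma~\ref{lem:piece} and Markov's inequality, this sum reaches $\theta$ at a given point with probability at most $2^{-14\lambda}/\theta$. Finally, $\E[\xi\one[\xi\ge\theta/4]]\ge p-\theta/4$ implies $\mu(p\ge\theta/2)\le4\E V/\theta$. Altogether,
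\[
\E G\le\theta\,2^{2\lambda+2}\,\E V+2^{-14\lambda}\cdot4\,\E V/\theta\le8\cdot4^{-\lambda}\,\E V.\qedhere
\]
\end{proof}

\subsection{All Thresholds at Once}
\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Write $\eps=\eps_S$, and let $p_j$ be the error function of $Q_j$. Let $F_{j,k}$, $G_{j,k}$ and $Z_{j,k}$ be the variables of Lemma~\ref{lem:step} for step $j$, with $\mu=\Dist$ and $\theta=2^{-k}$. Set
\[
F^*=\max_{1\le j\le J}\ \max_{0\le k\le8\lambda_j}F_{j,k},\qquad
G^*=\sum_{j=1}^J\ \sum_{k=4\lambda_j}^{8\lambda_j}G_{j,k},\qquad
H^*=\sum_{i=1}^J2^{\lambda_i}\|p_J-p_i\|^2 .
\]
We show that each has expectation $O(\eps)$, and then that together they bound $W(Q_J)$.

Since $\lambda_1+\dots+\lambda_j\le2\lambda_j$, every piece that can be drawn in step $j$ is at most $e^{50d\lambda_j}Q_S$. By Corollary~\ref{cor:mass} and $\eps\ge d/m$, Lemma~\ref{lem:step} applies with $v=O(\lambda_j\eps)$ whenever $k\le8\lambda_j$. Thus, given any outcome of $Q_{j-1}$, the variable $Z_{j,k}$ has mean $O(\eps)$ and variance $O(\lambda_j2^{-\lambda_j}\eps^2)$. The largest deviation from these conditional means is at most the square root of the sum of the squared deviations. Therefore
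\[
\E F^*\le O(\eps)+\Big(\sum_j(8\lambda_j+1)\cdot O(\lambda_j2^{-\lambda_j}\eps^2)\Big)^{1/2}=O(\eps).
\]
Part 2 of Lemma~\ref{lem:step} gives $\E G^*=\sum_jO(\lambda_j^24^{-\lambda_j}\eps)=O(\eps)$.

The functions $p_j$ form a martingale. By Lemma~\ref{lem:energy}, the error function of each piece in step $j$ has squared norm $O(\lambda_j\eps)$. The pieces are independent given $Q_{j-1}$, and $\sum_tw_t^2\le2^{-\lambda_j}/\lambda_j$. So $\E\|p_j-p_{j-1}\|^2=O(2^{-\lambda_j}\eps)$. Summing the orthogonal increments over $j>i$ gives $\E\|p_J-p_i\|^2=O(4^{-\lambda_i}\eps)$, and hence $\E H^*=O(\eps)$.

Now let $\theta=2^{-k}$ for an integer $8\le k\le8\lambda_J$. Choose $j\le J$ with $4\lambda_j\le k\le8\lambda_j$, and let $i=\min\{j+3,J\}$. Then $\theta L_\theta(Q_j)\le F^*+G^*$. For $1\le s\le i-j$, the definition of $F^*$ gives
\[
L_{2^s\theta}(Q_{j+s})\le L_{2^{s-1}\theta}(Q_{j+s-1})+F^*/(2^s\theta).
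\]
It follows that $\theta L_{8\theta}(Q_i)\le2F^*+G^*$. If $i<J$, then $\lambda_i=8\lambda_j\ge k$, and so
\[
\theta\,\Dist(|p_J-p_i|\ge\theta)\le2^k\|p_J-p_i\|^2\le H^* .
\]
If $i=J$, the left-hand side is zero. In both cases, $\theta L_{9\theta}(Q_J)\le2F^*+G^*+H^*$.

Every $u\in[9\cdot2^{-8\lambda_J},1]$ lies in $[9\theta,256\theta]$ for one of these $\theta$. Smaller $u$ satisfy $uL_u(Q_J)\le u\le9/m\le9\eps$. We conclude that $W(Q_J)\le256(2F^*+G^*+H^*)+9\eps$.
\end{proof}

\section{The price of margins}
\label{sec:tight}
The new lower bounds in Theorems~\ref{thm:single} and~\ref{thm:profiles} both come from one inequality.

\begin{lemma}
\label{lem:lower}
Let $m\ge2^{100}d$ and $\ell=\lfloor\lg(m/d)\rfloor$. There is a class of VC-dimension $d$ with the following property. For every learner there are $\Dist$ and $c$ such that, with probability at least $1/2$, its output $R$ satisfies
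\[
\theta L_\theta(R)+M_\theta(R)/\ell\ge d/(8m)\qquad\text{for all }0<\theta\le10^{-5}.
\]
\end{lemma}

We first derive the two lower bounds. The subsections then prove the lemma and the matching upper bounds.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:single} and~\ref{thm:profiles}]
For $\theta\le1/2$, the majority vote of $R$ has error at most $L_\theta(R)$. The lower bound for arbitrary PAC learners~\cite{blumer,ehkv} thus gives $\eps^*=\Omega((d+\ln(1/\delta))/m)$. This suffices when $\theta>10^{-5}$. For smaller $\theta$, Lemma~\ref{lem:lower} and $M_\theta\le L_\theta$ also give $\eps^*\ge d/(8m(\theta+1/\ell))$. The larger of the two bounds has the order claimed in Theorem~\ref{thm:single}.

Taking expectations in Lemma~\ref{lem:lower} and expanding $M_\theta$, we get
\begin{equation}
\label{eq:lower}
2\theta\,\E L_\theta(R)+\frac1\ell\int_\theta^1\E L_u(R)\,du\ge\frac{d}{16m}\qquad\text{for all }\theta\le10^{-5}.
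\end{equation}
For achievable $\psi$, the expression defining $\sigma(\psi)$ is therefore at least $1/32$ when $\theta\le10^{-5}$. For larger $\theta$ it is at least $10^{-5}$, because $\psi\ge1$.
\end{proof}

\subsection{Flows in Trees}
As in the lower bounds for proper learning~\cite{daniely,bhmz}, we hide the target on points of probability zero.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The domain consists of a point $\bot$ and the non-root nodes of $d$ complete binary trees of depth $\ell$. For a choice $z=(z_1,\dots,z_d)$ of one leaf per tree, the concept $c_z$ is $+1$ exactly on the $d$ paths from the roots to these leaves. The left children of the roots are shattered. No two nodes of the same tree are shattered, and $\bot$ is always labeled $-1$. So the VC-dimension is $d$.

Let $\Dist_z$ give mass $\omega=1/(4m)$ to each node off the paths, and the remaining mass to $\bot$. This is possible because there are at most $2m$ nodes. With target $c_z$, all observed labels are $-1$. For the learner's output $R$, let $f(v)=\Pr_{h\sim R}[h(v)=1]$, with $f=1$ at the roots. Then $f$ is a unit flow in each tree, and $p_R=f$ on nodes off the paths.

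\emph{Little flow follows the target.} Let $z$ be uniformly random, and let $v_{i,k}$ be the node of depth $k$ on the $i$-th path. Fix $i$, and condition on the leaves chosen in the other trees. Obtain $\Dist_0$ from $\Dist_z$ by moving mass $\omega$ from $\bot$ to each of the $\ell$ nodes on the $i$-th path. Then $\Dist_0$ does not depend on $z_i$, and $\Dist_0(\bot)\ge1/2$. Let $\E_0$ denote expectation when the learner receives $m$ points from $\Dist_0$, all labeled $-1$.

For a leaf $y$, let $\Lambda_y$ be the density of $\Dist_z^m$ with respect to $\Dist_0^m$ when $z_i=y$. If the paths to $y$ and $y'$ share $j$ non-root nodes, then, using $\ell^2\le m$,
\[
\E_0[\Lambda_y\Lambda_{y'}]=\left(1+j\omega+\frac{(\ell\omega)^2}{\Dist_0(\bot)}\right)^m\le e^{j/4+1/8}.
\]
For a node $v$ of depth $k$, let $\Lambda_v$ be the average of $\Lambda_y$ over the leaves below $v$. Two independent such leaves have $j\ge k+s$ with probability at most $2^{-s}$. Hence $\E_0\Lambda_v^2\le\sum_{s\ge0}2^{-s}e^{(k+s)/4+1/8}\le4e^{k/4}$. Summing over the nodes of depth $k$, we have $\sum_vf(v)^2\le1$, so Cauchy--Schwarz gives
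\[
\E f(v_{i,k})=2^{-k}\sum_v\E_0[f(v)\Lambda_v]\le2^{-k}\big(2^k\cdot4e^{k/4}\big)^{1/2}\le2\cdot0.81^k .
\]
By Jensen's inequality, $T=\sum_{i=1}^d\sum_{k=1}^\ell\sqrt{f(v_{i,k})}$ has expectation at most $9\sqrt2\,d\le13d$. Fix a $z$ for which $\E T\le13d$. Then $T\le26d$ with probability at least $1/2$. Assume that this event occurs.

\emph{Counting heavy nodes.} Fix $\theta\le10^{-5}$, and call a non-root node $v$ \emph{heavy} if $f(v)\ge\theta$. Suppose that a tree has $N$ heavy nodes. Together with the root they form a subtree, which has at most $N+2$ children outside it. Each such child carries flow less than $\theta$. So at each of the $\ell$ depths, the heavy nodes carry flow at least $1-\theta(N+2)$. Therefore, in each tree,
\[
\sum_{v\text{ heavy}}\big(\theta+f(v)/\ell\big)\ge\theta N+1-\theta(N+2)=1-2\theta .
\]
A heavy node contributes at most $(\sqrt\theta+1/\ell)\sqrt{f(v)}$ to this sum. Over all trees, the heavy nodes off the target paths thus contribute at least
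\[
d(1-2\theta)-26d(\sqrt\theta+1/\ell)\ge d/2,
\]
since $\ell\ge100$. Their contribution multiplied by $\omega$ is exactly $\theta L_\theta(R)+M_\theta(R)/\ell$.
\end{proof}

\subsection{A Single Threshold}
To prove Theorem~\ref{thm:single}, we must remove the factor $1/\theta$ from the term $\ln(1/\delta)$. Before resampling, we take pieces of pieces a random number of times, so that one more split changes little. This is the familiar energy increment argument, used for instance in correlation rounding~\cite{rt}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:single}]
A single ERM gives the bound with $\lg(m/d)$. For the bound with $1/\theta$, monotonicity lets us assume $\theta\le1/16$. Let $\lambda=\lfloor\lg(1/\theta)/4\rfloor\ge1$, so that $2^{-8\lambda}\le\theta\le2^{-4\lambda}$. Let $K=\lceil1+\ln(1/\delta)/(d\lambda)\rceil$. Put $R_0=Q_S$, let $R_{i+1}$ be a $\lambda$-piece of $R_i$, and let $p_i$ be the error function of $R_i$. A \emph{candidate} is the output of \textit{Resample}$(R_i,\lambda)$ for a uniformly random $i\in\{0,\dots,K-1\}$.

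With probability at least $1-\delta/3$ we have $\eps_S=O(Kd\lambda/m)$. Fix such an $S$. By Lemma~\ref{lem:energy}, $\|p_i\|^2=O(Kd\lambda/m)$ always holds for $i\le K+1$. The $p_i$ form a martingale, so the numbers $\Delta_i=\E\|p_{i+1}-p_i\|^2$ satisfy
\[
\sum_{i=0}^K\Delta_i\le\E\|p_{K+1}\|^2=O(Kd\lambda/m).
\]

Given $i$ and $R_i$, let $\mu$ be the restriction of $\Dist$ to $\{p_i\le1/2\}$. The discarded set has mass at most $4\|p_i\|^2=O((d\lambda+\ln(1/\delta))/m)$. We bound the variable $V$ of Lemma~\ref{lem:step}, taking $\xi=p_{i+1}$. At points of $\{p_i\le1/2\}$ with $\xi>3/4$, we have $\xi\le16(\xi-p_i)^2$. At points with $\theta/4\le\xi\le3/4$, we have
\[
\E[(p_{i+2}-\xi)^2\mid R_{i+1}]=\xi(1-\xi)-\E[p_{i+2}(1-p_{i+2})\mid R_{i+1}]\ge\xi/4-2^{-14\lambda}\ge\xi/8 .
\]
So for each $i$, averaging also over $R_i$, we get $\E V\le16\Delta_i+8\Delta_{i+1}$. The average of this over $i$ is $O(d\lambda/m)$. The two parts of Lemma~\ref{lem:step} now give $\E[F+G]=O(d/m)$. Adding back the discarded set and using $\lambda\le1/\theta$, a candidate has
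\[
\E L_\theta=O\big((d/\theta+\ln(1/\delta))/m\big).
\]
Finally, build $r=\lceil\lg(3/\delta)\rceil$ independent candidates from half of the sample, and return the one with the smallest empirical $L_\theta$ on the other half. By Markov's inequality, some candidate is within twice the expectation, except with probability $\delta/3$. By the Chernoff bounds in the proof of Theorem~\ref{thm:main} with $y=\ln(6r/\delta)$, the selection loses a constant factor and an additive $O(\ln(e/\delta)/m)$, except with probability $\delta/3$.
\end{proof}

\subsection{Achievable Margin Distributions}
The remaining margin distributions are obtained by sampling individual voters from the reweighted vote.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:profiles}]
Let $R$ be the output of \textit{Reweight}$(S)$, and let $p=p_R$. Lemmas~\ref{lem:energy} and~\ref{lem:reweight} give $\E L_u(R)\le\min\{1,O(d/(um))\}$. Integrating this bound yields
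\begin{equation}
\label{eq:integrals}
\E\int p\,d\Dist=O(\ell d/m),\qquad
\E\int\min\{1,p^2/\theta^2\}\,d\Dist=\int_0^\theta\frac{2u}{\theta^2}\,\E L_u(R)\,du=O\Big(\frac d{\theta m}\Big).
\end{equation}
Suppose that $\sigma(\psi)\ge1$. If $\theta\psi(\theta)\ge1/2$ for all $\theta$, we output $R$. Otherwise, choose $\theta_0$ in the set $\{\theta:\theta\psi(\theta)<1/2\}$, larger than half its supremum. Then $\int_{\theta_0}^1\psi\ge\ell/2$, and $\theta\psi(\theta)\ge1/2$ for all $\theta\ge2\theta_0$.

Let $N(u)=\lfloor4\psi(\max\{u,\theta_0\})/\ell\rfloor$, so that $\int_0^1N(u)\,du\ge1$. For $t=1,\dots,N(\theta_0)$, let $b_t$ be the length of the interval $\{u\in(0,1]:N(u)\ge t\}$. The $b_t$ sum to $\int_0^1N\ge1$, so the weights $w_t=b_t/\sum_sb_s$ satisfy $w_t\le b_t$. In particular, at most $N(u)\le4\psi(u)/\ell$ weights exceed $u$. Draw voters $h_t$ independently from $R$, and output the vote $\tilde R$ that gives $h_t$ weight $w_t$. By~\eqref{eq:integrals}, each $h_t$ has expected error $O(\ell d/m)$.

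If $\theta<2\theta_0$, a union bound over all voters gives $\E L_\theta(\tilde R)=O(\psi(\theta_0)d/m)=O(\psi(\theta/2)d/m)$.

Now let $\theta\ge2\theta_0$. The set where some voter of weight above $\theta/2$ errs has expected mass $O(\psi(\theta/2)d/m)$. Let $e_t=\one[h_t\ne c]$. At any other point with $p_{\tilde R}\ge\theta$, we have
\[
\sum_{s\ne t}w_sw_te_se_t\ge p_{\tilde R}(p_{\tilde R}-\theta/2)\ge\theta^2/2 .
\]
Given $R$, the left-hand side has expectation at most $p^2$. So this happens with probability at most $\min\{1,2p^2/\theta^2\}$. By~\eqref{eq:integrals}, such points have expected mass $O(d/(\theta m))=O(\psi(\theta)d/m)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have determined which margin distributions can be guaranteed in realizable PAC learning, and shown that reweighting the voters of bagging is enough to obtain them. We close with two consequences and two open questions.

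First, draw a committee of $k\ge4$ concepts from the output of \textit{Reweight}. Two or more of them err at $x$ with probability at most $\min\{1,k^2p(x)^2\}$. By~\eqref{eq:integrals}, at most one member is wrong on a fresh point, except with probability $O(kd/m)$. Theorem~\ref{thm:single} with $\theta=2/k$ shows that this is optimal for $k\le\lg(m/d)$.

Second, plain bagging is already optimal for hinge losses. Let $d/m\le\theta\le10^{-6}$ with $m\ge ad$, and put $H=\E\int(p_R-\theta)_+\,d\Dist=\int_\theta^1\E L_u(R)\,du$. On the instance of Lemma~\ref{lem:lower}, inequality~\eqref{eq:lower} shows that either $H\ge\ell d/(32m)$, or $\E L_u(R)\ge d/(64um)$ for all $u\in[\theta,10^{-5}]$. In both cases $H=\Omega(d\ln(1/\theta)/m)$. By Corollary~\ref{cor:mass}, $Q_S$ attains this rate.

Our results are statistical. As described, \textit{Reweight} solves games of exponential size, and we do not know whether Theorem~\ref{thm:main} can be achieved with polynomially many ERM calls. We also do not know whether the additive dependence on $\ln(1/\delta)$ in Theorem~\ref{thm:single} can be carried over to Theorem~\ref{thm:main}.

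\begin{thebibliography}{99}
\bibitem{ahlz} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.
\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. \emph{J. ACM}, 36(4), 1989.
\bibitem{bhmz} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{breiman} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24(2), 1996.
\bibitem{cw} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem{daniely} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.
\bibitem{dr} D.~Dubhashi and D.~Ranjan. Balls and bins: A study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2), 1998.
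\bibitem{ehkv} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.}, 82(3), 1989.
\bibitem{hanneke} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17(38), 2016.
\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69(2), 1995.
\bibitem{hogsgaard} M.~M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem{larsen} K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023. Preprint, 2022.
\bibitem{montasser} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
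\bibitem{rz} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem{sfbl} R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 26(5), 1998.
\bibitem{simon} H.~U. Simon. An almost optimal PAC algorithm. In \emph{COLT}, 2015.
\bibitem{valiant} L.~G. Valiant. A theory of the learnable. \emph{Commun. ACM}, 27(11), 1984.
\end{thebibliography}

\appendix
\section{Deferred Proofs}
Lemma~\ref{lem:energy} rests on the following result.

\begin{theorem}[{Rawal and Zhivotovskiy~\cite[Proposition 2.2]{rz}}]
\label{thm:rz}
Let $\mathcal R$ be a family of subsets of $\Xs$ of VC-dimension $d\ge1$. Let $A:\Xs^k\to\mathcal R$ satisfy $A(T)\cap T=\emptyset$ for all $T$. For independent $T,T'\sim\Dist^k$ and every integer $q\ge1$,
\[
\E\big[\Dist(A(T)\cap A(T'))^q\big]\le\big(62400(d+q)/k\big)^q .
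\]
\end{theorem}

The same bound holds for $\Dist(A(T)\cap A'(T'))$ when $A'$ is a second such map. Indeed, its $q$-th moment is the inner product in $L^2(\Dist^q)$ of the functions $\Pr_T[x_1,\dots,x_q\in A(T)]$ and $\Pr_T[x_1,\dots,x_q\in A'(T)]$. Theorem~\ref{thm:rz} bounds the squared norm of each.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $Y(h,h')=m\cdot\Dist(h\ne c,\ h'\ne c)$. For a small universal constant $\kappa>0$, put
\[
\Gamma_S=\E_{h,h'\sim Q_S}\,e^{\kappa Y(h,h')}\ge1,\qquad \eps_S=(d+\ln\Gamma_S)/m,
\]
where $h$ and $h'$ are independent. We have $m\|p_R\|^2=\E_{h,h'\sim R}Y(h,h')$. For $R\le e^bQ_S$, Jensen's inequality therefore gives $\exp(\kappa m\|p_R\|^2)\le e^{2b}\Gamma_S$, which is the first claim. The other two claims follow from Jensen's and Markov's inequalities once we show $\E\Gamma_S\le4e^d$. This is trivial for $m=1$, so let $m\ge2$.

Let $I,I'\in[m]^n$ be the index vectors of two independent bootstrap samples. A given index is absent from $I$ with probability $s=(1-1/m)^n\in[1/4,e^{-0.02}]$. So it occurs in $I$ but not in $I'$ with probability $s(1-s)\ge0.019$. Changing one of the $2n$ entries changes the number of such indices by at most $1$. By McDiarmid's inequality, each vector contains at least $k=\lceil m/100\rceil$ indices absent from the other, except with probability $2e^{-0.009^2m}$. Since $Y\le m$, the exceptional pairs contribute at most $2$ to $\E\Gamma_S$ when $\kappa\le0.009^2$.

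For any other pair $I,I'$, select $k$ such indices from each vector, and condition on the sample points at all unselected indices. The error sets of the two ERMs are now functions of two independent samples of size $k$, and each avoids its own sample. The error sets of concepts in $\Hyp$ form a family of VC-dimension $d$. Theorem~\ref{thm:rz} thus gives $\E Y^q\le(C(d+q))^q$ with $C=6240000$. Since $(d+q)^q/q!\le e^{d+q}$, taking $\kappa\le1/(2eC)$ yields
\[
\E e^{\kappa Y}\le\sum_{q\ge0}(\kappa C)^qe^{d+q}\le2e^d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bagging}]
The upper bound follows from $L_\theta\le M_\theta/\theta$, Corollary~\ref{cor:mass} with $b=0$, and Lemma~\ref{lem:energy}.

For the lower bound, let $q$ be a prime in $[1/(4\theta),1/(2\theta)]$. Take $\lfloor d/2\rfloor$ copies of the plane $\mathbb F_q^2$ and an extra point $\bot$. An element of $\Xs$ is one of these points together with a \emph{tag} in $\mathbb F_q$. A concept ignores the tag. It selects at most one line in each plane, and is $+1$ exactly on the selected lines. Two points determine a line, so no three elements from one plane are shattered. Hence the VC-dimension is at most $d$.

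The target is identically $-1$. Under $\Dist$, each point of each plane has mass $\omega=\ln q/(4qm)$, the remaining mass is on $\bot$, and the tag is uniform and independent. The assumption on $m$ ensures that this is a distribution and that $m\ge q$. On a sample with only negative labels, the ERM reads the tag of the first example. In each plane, it then selects a line with that slope which misses the sample, if there is one.

Fix a plane. A given line misses $S$ with probability $(1-\ln q/(4m))^m\ge q^{-1/2}$. The $q$ lines of one slope are disjoint. By negative association of multinomial counts~\cite{dr}, they are all hit with probability at most $(1-q^{-1/2})^q\le e^{-\sqrt q}$. So, except with probability $qe^{-\sqrt q}\le1/4$, every slope has a line that misses $S$. In that case every voter of $Q_S$ selects a line in this plane.

The slope used by a random voter follows the empirical distribution $\pi$ of the tags in $S$. We have $\E\sum_\tau\pi(\tau)^2\le1/q+1/m\le2/q$, so this sum is at most $8/q$ except with probability $1/4$.

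Both events hold with probability at least $1/2$. Suppose they do, and let $x$ be a uniform point of the plane. Two lines share one point if their slopes differ, and at most $q$ points otherwise. Thus
\[
\E_x\,p_{Q_S}(x)=1/q,\qquad \E_x\,p_{Q_S}(x)^2\le(1+q\cdot8/q)/q^2=9/q^2 .
\]
By the Paley--Zygmund inequality, $p_{Q_S}\ge1/(2q)\ge\theta$ on at least a $1/36$-fraction of the plane. Summing over the planes,
\[
\E L_\theta(Q_S)\ge\lfloor d/2\rfloor\cdot\frac{q^2\omega}{72}=\Omega\left(\frac{d\ln(1/\theta)}{\theta m}\right).\qedhere
\]
\end{proof}

\end{document}
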